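# Reducing Multicast QoS Routing to a Tree, with No Delay Violation, in Networks that Exclude a Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multicast source has to reach its receivers within prescribed delays and at low cost, often without knowing in advance who they will be. Orda and Sprintson proposed to remove the delay bounds by a reduction to an unconstrained problem. At polynomial size, their reduction loses a polynomial factor in cost. For planar networks there are polynomial-time schemes with polylogarithmic loss, but the published ones violate the delay bounds.

We show that every $N$-node directed network that excludes a fixed minor reduces to a single unconstrained *tree*. The tree is computed deterministically, in polynomial time, from the network and the source alone. Every multicast tree has an image in it that reaches each node no later and costs $O(\log^5N(\log\log N)^2)$ times as much. For fixed $\varepsilon>0$ and arbitrary delays, its size is $O(N^{1+\varepsilon}\log W)$, where $W$ bounds the total link cost. For these networks we obtain polylogarithmic ratios, in polynomial time and with no delay violation, for online multicast and anycast (by a randomized algorithm) and for submodular service requirements. We also prove that such a tree need not exist in general networks, even those of maximum degree three.

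**Keywords–** Multicast, Delay Constraints, Tree Embeddings, Excluded Minors, Online Algorithms.

&nbsp;

The Restricted Steiner Tree problem (RST) asks for a cheapest tree that connects a source to $K$ terminals within a delay bound. A multicast service usually faces more than this. Receivers join over time, and they have different bounds. A receiver may accept any of several access points, and a contract may require only that enough receivers be served on time. It is therefore useful to remove the delay constraints once, by a construction that does not depend on the receivers.

Orda and Sprintson [23] reduced RST to the unconstrained Directed Steiner Tree problem (DST) by means of *Layers Graphs*. Combined with the algorithm of [7] and the corrected height reduction of [15], this gives a ratio of $O(K^\varepsilon)$ with no delay violation, for every fixed $\varepsilon>0$. Little more can be expected in general networks. Hajiaghayi and Yun [14] showed that a deterministic polynomial-time polylogarithmic approximation for DST implies FPT = W[1]. For online DST, a polylogarithmic ratio is known in quasi-polynomial time [6].

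Planar networks are more tractable. Friggstad and Mousavi [12] gave an $O(\log K)$-approximation for planar DST and asked about other excluded minors. Chekuri et al. [9] turned their recursion into a reduction to a tree, which also handles group and submodular requirements. These results do not carry over to RST through Layers Graphs, which destroy planarity. Hershkowitz and Huang [16] treated undirected planar RST with a delay violation of $1+\varepsilon$. Chekuri and Jain [8] treated the directed case with a violation of $O(\log K)$, and outlined a corresponding reduction to a tree. Hershkowitz, Huang, Jain and Korimilli [17] lowered the violation for directed planar RST to $1+\varepsilon$. Reductions to trees are also known for general undirected networks, with polylogarithmic violation [13].

We give a reduction to a tree that has polylogarithmic loss and *no* violation. It applies to directed networks with any fixed excluded minor, and its size is almost linear in $N$. We know of no earlier polynomial-size reduction of this kind, even for undirected planar networks.

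The difficulty is as follows. The planar algorithms buy a few paths that separate the network, reattach the optimal tree to them, and recurse. Under exact delays, the optimal tree may cross a purchased path *before* that path arrives, and then it cannot be reattached. However, when two paths meet, one of them arrives no later than the other. Moreover, if a minor is excluded, paths that tie together a large part of the network must meet often. It follows that a few paths are early enough to interrupt all short connections across a large set of nodes. What remains may still be connected, but it can be covered by small overlapping sets. The overlap increases the size of the reduction and does not affect its cost.

Section 1 defines the model and describes the results, and Section 2 collects two tools. Section 3 constructs the separator, and Section 4 builds the reduction from it. Section 5 derives the routing schemes, Section 6 proves the lower bound, and Section 7 concludes.

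## 1 Model and Problem Formulation

### 1.1 Basic definitions

A *network* is a directed graph $G(V,E)$ with $N\ge4$ nodes and a source $s$. Each link $l$ has a cost $c_l$ and a delay $d_l$, both non-negative integers written in binary. We write $C(\cdot)$ and $D(\cdot)$ for total cost and total delay, and we put $W=2+C(E)$. Logarithms are binary unless another base is shown.

For $H\subseteq E$, the *arrival time* $a_H(v)$ is the least delay of a path from $s$ to $v$ in $H$. It is $\infty$ if there is no such path, and $a_H(s)=0$. A *multicast tree* is a directed tree in $G$ rooted at $s$. Every $H$ contains a multicast tree with the same arrival times, namely its minimum delay tree.

Minors and connected sets refer to the undirected graph underlying $G$.

**Definition 1 (Minor density)** *A network has* minor density at most $\nabla$, *where $\nabla$ is a positive integer, if each of its simple minors has at most $\nabla$ times as many edges as nodes.*

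For planar networks one may take $\nabla=3$. If the complete graph on $m$ nodes is not a minor, one may take $\nabla=O(m\sqrt{\log m})$ [19, 25]. Outside Section 6, $G$ has minor density at most $\nabla$, where $\nabla\le N$.

**Definition 2 (Layers Tree)** *A* Layers Tree *for $(G,s)$ is a rooted tree $\hat L$, whose vertices are called* states. *Each state $x$ holds a set $F_x\subseteq E$ and a set of* labels $(v,\tau)$, *where $v\in V$ and $\tau<\infty$. Let $H_x$ be the union of the sets $F_y$ over $x$ and its ancestors. Every label $(v,\tau)$ of $x$ must satisfy $a_{H_x}(v)\le\tau$.*

The *size* of $\hat L$ is its number of states and labels. A subtree $\hat{\mathcal T}$ has cost $C(\hat{\mathcal T})=\sum_{x\in\hat{\mathcal T}}C(F_x)$, and it is *rooted* if it contains the root. A rooted subtree maps back to the link set
$$g(\hat{\mathcal T})=\bigcup_{x\in\hat{\mathcal T}}F_x .$$
This set costs at most $C(\hat{\mathcal T})$, and it reaches $v$ by time $\tau$ for every label $(v,\tau)$ in $\hat{\mathcal T}$. The next definition concerns the opposite direction.

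**Definition 3 (Distortion)** *A Layers Tree has* distortion $\alpha$ *if, for every multicast tree $\mathcal T$, it has a rooted subtree $\hat{\mathcal T}$ such that:*

1. $C(\hat{\mathcal T})\le\alpha\, C(\mathcal T)$;
2. *for every node $v\in\mathcal T$, some state of $\hat{\mathcal T}$ holds a label $(v,\tau)$ with $\tau\le a_{\mathcal T}(v)$.*

### 1.2 Problem formulation

A *demand* is a pair $(v,D)$, and a link set $H$ *meets* it if $a_H(v)\le D$. We assume that all instances are feasible and that $K\ge2$.

**Problem ORST (Online Restricted Steiner Tree)** *The network and the source are given in advance. Then $K$ requests arrive one at a time, each a finite set of demands. After each arrival, links must be added to a set $H$ so that $H$ meets at least one demand of the request. Links are never removed. Minimize $C(H)$.*

A request with one demand is a receiver that joins with its own delay bound. A larger request is an anycast receiver. Data is sent on the minimum delay tree of the current $H$, and the cost counts every link ever reserved.

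**Problem SRST (Submodular Restricted Steiner Tree)** *Given are a list $Y$ of demands and a value oracle for a monotone, submodular, integer-valued function $f$ on the subsets of $Y$, with $f(\emptyset)=0$ and $f(Y)=K$. Find a cheapest multicast tree such that the demands it meets have value $K$.*

For example, $f(A)=\min\{|A|,K\}$ asks that any $K$ of the demands be met. Both problems contain RST. In both, $OPT$ denotes the least cost of a multicast tree that fulfills all the requirements.

### 1.3 Related problems

We reduce these problems to two known problems on a rooted tree with link costs and no delays. In the *online group Steiner problem*, sets of vertices arrive one at a time, and a growing rooted subtree must intersect each of them. In the *polymatroid Steiner problem*, the vertices of a rooted subtree must attain the maximum of a monotone, submodular, integer-valued function that vanishes on the empty set.

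**Theorem 1** *On trees with $n$ vertices, the following hold.*

1. [1] *The online group Steiner problem with $K$ groups has a randomized polynomial-time algorithm. For every sequence fixed in advance, its expected cost is $O(\log^2n\log K)$ times the optimum.*
2. [5] *The polymatroid Steiner problem with maximum value $K$ has an $O(\log^2n\log K)$-approximation that runs in time polynomial in $n$ and $K$.*

### 1.4 Our results

Our main result is Theorem 3. For every fixed $\varepsilon>0$, it constructs in deterministic polynomial time a Layers Tree of size $O(N^{1+\varepsilon}\log W)$ and distortion
$$O\big(\nabla^2\log^5N(\log\log N)^2\big).$$
Each node of $G$ occurs in only $O(N^\varepsilon\log W)$ labels.

Theorem 4 solves Problems ORST and SRST with no delay violation, at a further factor of $O(\log^2(N\log W)\log K)$. The online scheme is randomized. Theorem 5 shows, with no complexity assumption, that polynomial size and distortion $N^{o(1)}$ cannot both be achieved in general networks.

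The table compares polynomial-time results. The planar results have smaller cost factors than ours, but they relax or ignore the delays.

| Work | Directed networks | Delay violation | Cost factor | Scope |
|---|---|---|---|---|
| [23] | all | none | $O(K^\varepsilon)$ | RST |
| [9] | planar | (no delays) | $O(\log N)$ | reduction to a tree |
| [8] | planar | $O(\log K)$ | $O(\log K)$ | RST; reduction outlined |
| [17] | planar | $1+\varepsilon$ | $O(\varepsilon^{-1}\log^2K)$ | RST |
| Theorem 3 | any fixed excluded minor | none | $O(\log^5N(\log\log N)^2)$ | reduction to a tree |

## 2 Preliminaries: Crossings and Segments

### 2.1 Random connections meet often

The minor density is used only in the following theorem. It is a variant of the intersection bounds for flows in [3, 18, 20, 21], and its proof follows their idea of extracting a minor from random paths.

**Theorem 2** *Let $S$ be a set of $n\ge1$ nodes, and let $B$ and $k$ be positive integers with $n/B\le k\le n$. For $j=1,\dots,R$, let $y_j$ be a node and let $A_j$ be a subset of $S$ of size $k$. For each $t\in A_j$, let $Z_{j,t}$ be a connected set of nodes that contains $y_j$ and $t$. Draw two of the $Rk$ pairs $(j,t)$ independently and uniformly. Then their sets intersect with probability at least $1/(512\nabla^2B^2)$.*

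*Proof:* The proof is given in Appendix A. ■

### 2.2 Segments

Until Section 4.3 we work with a *scaled network*: all costs are positive integers, and only multicast trees of cost at most $2N$ are of interest. Delays are never rounded.

Fix an integer $i\ge1$, and put
$$B=2^i,\qquad J=\lceil\log_B(2N)\rceil,\qquad h=\lfloor\log N\rfloor+1,\qquad \rho=2hi\lceil\log\log N\rceil,$$
$$q=\frac1{512\nabla^2B^2},\qquad\theta=\frac q{8\rho^2},\qquad b=\Big\lceil\frac{\ln(2N^5)}\theta\Big\rceil .$$

We aggregate paths as in [23]. For $u,v\in V$ and $c\in\{1,\dots,2N\}$, let $\mathcal P^c_{(u,v)}$ be a simple path of least delay among the paths from $u$ to $v$ of cost at most $c$, if there is one. These paths are found in polynomial time by dynamic programming over the cost.

**Definition 4 (Segment)** *A* segment *is a subpath of some $\mathcal P^c_{(u,v)}$. In particular, every single node is a segment.*

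There are at most $2N^5$ segments. The next lemma is a standard form of height reduction (cf. [15]). To distinguish the vertices of the tree it constructs from the nodes of $G$, we call them *points*.

**Lemma 1** *Let $\mathcal T$ be a multicast tree with $C(\mathcal T)\le2N$. There are a rooted tree $\tilde{\mathcal T}$ and a map $\pi:\tilde{\mathcal T}\to G$ that takes the root to $s$ and links to links of the same cost and delay, with the following properties. Here $\tau(p)$ is the delay from the root to the point $p$.*

1. *Each $v\in\mathcal T$ has a point $p_v$ with $\pi(p_v)=v$ and $\tau(p_v)\le a_{\mathcal T}(v)$. The point $p_s$ is the root.*
2. *$C(\tilde{\mathcal T})\le h\,C(\mathcal T)$, and every path from the root costs at most $2N$.*
3. *Every downward path in $\tilde{\mathcal T}$ is a concatenation of at most $h$ subpaths, each of which is mapped one-to-one onto a segment.*

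*Proof:* Start with the components of $\mathcal T-s$. For a component $Q$, let $u$ be the parent of its top node. Let $z\in Q$ be a node whose removal leaves components of size at most $|Q|/2$. Create a *shortcut* $(u,z)$, and recurse on the components of $Q-z$.

The recursion has at most $h$ levels. Every node other than $s$ is the end of exactly one shortcut. That shortcut starts at $s$ or at a node chosen on an earlier level. Hence the shortcuts form a tree of height at most $h$.

The path from $u$ to $z$ in $\mathcal T$ uses only links that enter nodes of $Q$, and the components on one level are disjoint. Thus these paths have total cost at most $h\,C(\mathcal T)$. Along the shortcuts from $s$ to a node $v$, they concatenate to the path from $s$ to $v$ in $\mathcal T$.

Now replace each shortcut $(u,z)$ by a private copy of $\mathcal P^c_{(u,z)}$, where $c$ is the cost of the path from $u$ to $z$ in $\mathcal T$. Neither cost nor delay increases, and all three properties follow. ■

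## 3 First Step: a separator that respects delays

In this section we are given a set $H$ of links already bought, a nonempty set $S$ of $n$ nodes, and an integer budget $r$ with $1\le r\le B^J$.

### 3.1 Timed segments

For a node $u$, let
$$\tau^*(u)=\min\{a_H(z)+D(\mathcal P)\ :\ \mathcal P\text{ is a path from a node $z$ to $u$, and }C(\mathcal P)\le r\}.$$
If this value is finite, fix a path that attains it, and call it the *access path* of $u$. Access paths are also found by dynamic programming over the cost.

Let $\Sigma$ be the set of segments $\sigma$ of cost at most $r$ whose first node $u$ has $\tau^*(u)<\infty$. For a node $z$ of $\sigma$, let $\tau_\sigma(z)$ be $\tau^*(u)$ plus the delay along $\sigma$ from $u$ to $z$.

To *buy* $\sigma$ is to buy its links together with the access path of $u$. This costs at most $2r$. Afterwards, every node $z$ of $\sigma$ is reached by time $\tau_\sigma(z)$. The values $\tau^*$ and $\tau_\sigma$ always refer to the given $H$; they are not updated after a purchase.

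**Definition 5 (Blocking)** *A segment $\sigma'\in\Sigma$* blocks *a segment $\sigma\in\Sigma$ if they have a common node $z$ with $\tau_{\sigma'}(z)\le\tau_\sigma(z)$.*

If two segments share a node, then at least one of them blocks the other. This also holds when they are equal.

A *chain* is a nonempty sequence of segments in which consecutive segments share a node. It *joins* each node of its first segment to each node of its last segment. Directions play no role here, and the nodes of a chain form a connected set.

### 3.2 Reweighting

For the rest of this section, assume $n\ge2$. Give the segments of $\Sigma$ positive weights $w$. A segment is *light* if the segments that block it have total weight at most $\theta\,w(\Sigma)$.

For $u\ne v$, let $\operatorname{dist}(u,v)$ be the least number of segments in a chain of light segments that joins $u$ and $v$, or $\infty$ if there is no such chain. Put $\operatorname{dist}(u,u)=0$. This function is symmetric and satisfies the triangle inequality.

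Procedure WEIGH (Fig. 1) looks for weights under which no ball of radius $\rho$ contains a large part of $S$. It uses iterative reweighting, as in [4].

> **Procedure WEIGH**
>
> 1. Set $k\leftarrow\max\{2,\lfloor n/B\rfloor+1\}$, and set $w(\sigma)\leftarrow1$ for all $\sigma\in\Sigma$.
> 2. While some $y\in S$ has at least $k$ nodes of $S$ within distance $\rho$:
>    - Let $A$ consist of $k$ of these nodes.
>    - For each $t\in A$, choose a chain $Z_t$ of at most $\rho$ light segments that joins $y$ and $t$.
>    - For each $\sigma\in\Sigma$, let $\phi(\sigma)$ be the fraction of the nodes $t\in A$ for which $\sigma$ blocks a segment of $Z_t$.
>    - Multiply each $w(\sigma)$ by $1+\phi(\sigma)$, and recompute the light segments and the distances.
> 3. Return $w$.

*Figure 1: Procedure WEIGH*

A chain $Z_t$ exists also for $t=y$. Indeed, $k\ge2$, so $y$ lies on a light segment.

**Lemma 2** *Procedure WEIGH stops after at most $5\rho\ln(2N^5)/q$ iterations. At that time, every $y\in S$ has at most $\max\{1,n/B\}$ nodes of $S$ within distance $\rho$.*

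*Proof:* The second claim is the stopping condition. For the first, suppose that $R\ge1$ iterations have been completed. Mark the objects of iteration $j$ with the index $j$.

Each chain has at most $\rho$ segments, and all of them are light when it is chosen. Hence in each iteration $\sum_\sigma w(\sigma)\phi_j(\sigma)\le\rho\theta\,w(\Sigma)$. After $R$ iterations,
$$w(\Sigma)\le2N^5e^{R\rho\theta}=2N^5e^{Rq/(8\rho)}.\tag{1}$$

Draw two of the $Rk$ chains $Z_{j,t}$ independently and uniformly, and call them $Z$ and $Z'$. Since $n/B\le k\le n$, Theorem 2 shows that they share a node with probability at least $q$. When they do, a segment of one blocks a segment of the other. By symmetry, as in tournament games [11], a segment of $Z$ blocks a segment of $Z'$ with probability at least $q/2$.

Fix a value of $Z$ for which this probability, taken over $Z'$, is at least $q/2$. One of its at most $\rho$ segments, say $\sigma$, blocks a segment of $Z'$ with probability at least $q/(2\rho)$. This says that $\sum_j\phi_j(\sigma)\ge Rq/(2\rho)$. Since $1+\phi\ge2^\phi$ for $0\le\phi\le1$, we get
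$$w(\sigma)\ge2^{Rq/(2\rho)}.\tag{2}$$
Comparing (1) and (2), and using $\frac{\ln2}2-\frac18>\frac15$, gives the bound on $R$. ■

### 3.3 Covering

From now on, distances refer to the weights returned by Procedure WEIGH. As with the neighborhood separators of [22], we have made the balls small, while the connected components may remain large. We therefore use an overlapping cover. It is obtained by ball growing [2], with a doubly exponential stopping rule in the manner of Seymour [24].

**Lemma 3** *One can find in polynomial time nonempty sets $S_1,\dots,S_m\subseteq S$ such that:*

1. $|S_j|\le\max\{1,n/B\}$ *for all $j$;*
2. $\sum_j|S_j|^{1+1/i}\le n^{1+1/i}$;
3. *every subset of $S$ whose pairwise distances are at most $2h$ lies in some $S_j$.*

*Proof:* Start with $U=S$. While $U$ is nonempty, pick $y\in U$, and put
$$U_e=\{v\in U:\operatorname{dist}(y,v)\le2he\},\qquad e=0,1,\dots$$
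Take the least $e$ such that
$$(|U_{e+1}|/n)^{1+1/i}\le|U_e|/n.\tag{3}$$
Output $U_{e+1}$, and remove $U_e$ from $U$.

Let $e_0=i\lceil\log\log N\rceil$, so that $2he_0=\rho$. We claim that $e<e_0$. Otherwise, the quantity $\log(n/|U_e|)$ is divided by more than $1+1/i$ in each of the first $e_0$ steps. It starts at $\log n\le\log N$, and $(1+1/i)^{e_0}\ge\log N$. Hence it ends below $1$, which means that $|U_{e_0}|>n/2$. This contradicts Lemma 2, because $\max\{1,n/B\}\le n/2$.

Each output set therefore lies within distance $\rho$ of a node of $S$, and Lemma 2 gives property 1. The removed sets partition $S$, so summing (3) gives property 2.

For property 3, consider the first step that removes a node of the given subset. Just before this step, the whole subset lies in $U$, and it intersects $U_e$. By the triangle inequality, it lies in $U_{e+1}$. ■

### 3.4 Procedure SPLIT

Procedure SPLIT$(H,S,r)$ first runs Procedure WEIGH. It then buys segments greedily until every segment that is not light is blocked by a purchased one. Each step buys a segment that blocks as many as possible of those that remain. The procedure returns the set $F$ of purchased links and the sets of Lemma 3.

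Call $\sigma\in\Sigma$ *open* if $a_{H\cup F}(z)>\tau_\sigma(z)$ for every node $z$ of $\sigma$.

**Lemma 4** *For fixed $i$, Procedure SPLIT runs in polynomial time, and $C(F)\le2br$. If every two distinct nodes of a set $X\subseteq S$ are joined by a chain of at most $2h$ open segments, then $X\subseteq S_j$ for some $j$.*

*Proof:* A segment that is not light is blocked by more than a $\theta$ fraction of the weight. By averaging, each greedy step blocks more than a $\theta$ fraction of the segments that remain. Since $|\Sigma|e^{-\theta b}\le1$, none remains after $b$ steps. Thus $C(F)\le2br$.

If a purchased segment $\sigma'$ blocks $\sigma$ at $z$, then $a_{H\cup F}(z)\le\tau_{\sigma'}(z)\le\tau_\sigma(z)$, so $\sigma$ is not open. Hence every open segment is light, and Lemma 3 applies to $X$.

The numbers of segments and of iterations are polynomial. Each weight is a product of polynomially many fractions with denominator $k$, so exact arithmetic takes polynomial time. ■

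## 4 Second Step: the Layers Tree

### 4.1 Construction for scaled networks

We apply Procedure SPLIT recursively. Trying all budgets inside the recursion is an idea of [12], and regarding the recursion tree as a reduction is an idea of [9].

Fix a nonempty set $S_0\subseteq V$. The tree $\hat L(S_0)$ has a root that holds no links and the label $(s,0)$. The children of the root are created by the calls GROW$(\emptyset,S_0,r)$ for $r=1,B,\dots,B^J$; see Fig. 2.

> **Procedure GROW**$(H,S,r)$
>
> 1. Create a state $x$.
> 2. If $S=\{v\}$, let $F_x$ be the access path of $v$, or $\emptyset$ if there is none. Otherwise, set $(F_x,S_1,\dots,S_m)\leftarrow$ SPLIT$(H,S,r)$.
> 3. Give $x$ the label $(v,a_{H\cup F_x}(v))$ for each $v\in S$ for which this time is finite.
> 4. If $|S|\ge2$, then for each $j$ and each $r'\in\{1,B,B^2,\dots,r\}$, create a child of $x$ by calling GROW$(H\cup F_x,S_j,r')$.

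*Figure 2: Procedure GROW*

We write $x=(H,S,r)$ for the state created by this call. Since $H_x=H\cup F_x$, the labels satisfy Definition 2.

**Lemma 5** *The tree $\hat L(S_0)$ has at most $J+1$ levels below the root. The sum of $|S|$ over its states $(H,S,r)$ is at most $64|S_0|N^{3/i}$.*

*Proof:* By Lemma 3, a state on level $j$ has $|S|\le\max\{1,N/B^{j-1}\}$. On level $J+1$ this bound is $1$, so the recursion stops.

The budgets on a path from the root form a non-increasing sequence of at most $J+1$ terms, drawn from $J+1$ values. The number of such sequences is at most
$$\binom{2J+2}{J+1}\le4^{J+1}\le16(2N)^{2/i}\le64N^{2/i}.$$
Consider the states that have one given sequence. By Lemma 3 and induction on its length, they satisfy
$$\sum|S|\le\sum|S|^{1+1/i}\le|S_0|^{1+1/i}\le|S_0|N^{1/i}.$$
Multiplying the two bounds proves the lemma. ■

### 4.2 The image of a multicast tree

**Lemma 6** *Let $\mathcal T$ be a multicast tree with $C(\mathcal T)\le2N$. Then $\hat L(S_0)$ has a rooted subtree of cost at most $2bB(J+1)h\,C(\mathcal T)$ that holds, for each $v\in S_0\cap\mathcal T$, a label $(v,\tau)$ with $\tau\le a_{\mathcal T}(v)$.*

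*Proof:* Take $\tilde{\mathcal T}$ from Lemma 1. A link set $H$ *serves* a point $p$ if $a_H(\pi(p))\le\tau(p)$. A *branch* is a nonempty connected set $\beta$ of points that does not contain the root. For a branch we use the following terms.

- Its *anchor* is the parent of its top point.
- Its *depth* is the largest cost of a path from the anchor to a point of $\beta$.
- $C(\beta)$ is the total cost of the links that enter its points.
- $X(\beta)=\{v\in S_0\cap\mathcal T:p_v\in\beta\}$.

The depth lies between $1$ and $C(\beta)$. We say that $\beta$ *fits* a state $(H,S,r)$ if $H$ serves its anchor, $\emptyset\ne X(\beta)\subseteq S$, and $r$ is the least power of $B$ that is at least its depth.

*Claim.* Suppose that $\beta$ fits $x=(H,S,r)$, and that $x$ and its descendants occupy at most $\ell$ levels. Then some subtree with top state $x$ has cost at most $2bB\ell\,C(\beta)$ and holds, for each $v\in X(\beta)$, a label $(v,\tau)$ with $\tau\le\tau(p_v)$.

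We prove the claim by induction on $\ell$. First, $r\le B\,C(\beta)$, so
$$C(F_x)\le2br\le2bB\,C(\beta).\tag{4}$$
Next, the path from the anchor to a point $p\in\beta$ maps to a walk of cost at most $r$. Since $H$ serves the anchor,
$$\tau^*(\pi(p))\le\tau(p)\qquad\text{for all }p\in\beta.\tag{5}$$
If $S=\{v\}$, then $x$ buys the access path of $v$. By (4) and (5), the state $x$ alone suffices.

Now let $|S|\ge2$, and put $H'=H\cup F_x$. Remove from $\beta$ all points that $H'$ serves. If $v\in X(\beta)$ and $p_v$ is removed, then $x$ holds the required label of $v$.

Let $\beta'$ be a component of what remains, with $X(\beta')\ne\emptyset$. Its anchor is either a removed point or the anchor of $\beta$, so $H'$ serves it. Its depth is at most that of $\beta$. We show that $X(\beta')$ lies in one of the sets $S_j$.

By Lemma 1, the path from the top of $\beta'$ to any point of $\beta'$ consists of at most $h$ subpaths that map onto segments. Take one of them, with first point $p_0$ and image $\sigma$. It costs at most $r$, and $\tau^*(\pi(p_0))$ is finite by (5). Thus $\sigma\in\Sigma$. For each point $p$ of the subpath,
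$$\tau_\sigma(\pi(p))=\tau^*(\pi(p_0))+\tau(p)-\tau(p_0)\le\tau(p)<a_{H'}(\pi(p)).$$
The first inequality is (5). The second holds because $p$ was not removed. Hence $\sigma$ is open.

Passing through the image of the top of $\beta'$, we can therefore join any two nodes of $X(\beta')$ by a chain of at most $2h$ open segments. Lemma 4 gives $X(\beta')\subseteq S_j$ for some $j$. Consequently, $\beta'$ fits a child $(H',S_j,r')$ of $x$.

Choose one such child for each $\beta'$, and apply the induction hypothesis. Take the union of $x$ and the resulting subtrees. The components are disjoint, so $\sum C(\beta')\le C(\beta)$. Together with (4), this proves the claim.

Finally, consider the components $\beta$ of $\tilde{\mathcal T}$ minus its root that have $X(\beta)\ne\emptyset$. Their anchor is the root, which the empty set serves. Their depth is at most $2N\le B^J$. Each therefore fits a child of the root of $\hat L(S_0)$. Apply the claim to each with $\ell=J+1$, and use $C(\tilde{\mathcal T})\le h\,C(\mathcal T)$ and $\tau(p_v)\le a_{\mathcal T}(v)$. The root supplies the label of $s$. ■

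### 4.3 General costs

Algorithm TREE (Fig. 3) tries every estimate $\Gamma$ of the cost of a multicast tree. It also repeats the construction for the nodes that would receive too many labels.

> **Algorithm TREE**$(G,s,i)$
>
> 1. Create a root with no links and the label $(s,0)$.
> 2. Give the root a child that holds the set $E_0$ of zero-cost links and all labels $(v,a_{E_0}(v))$ with finite time.
> 3. For $\Gamma=1,2,4,\dots,2^{\lceil\log W\rceil}$:
>    - Set $c'_l\leftarrow\lfloor Nc_l/\Gamma\rfloor+1$ for each link $l$, and set $S_0\leftarrow V$.
>    - While $S_0\ne\emptyset$:
>      - Build $\hat L(S_0)$ for the costs $c'$, and identify its root with the root of step 1.
>      - Call a node *overloaded* if it belongs to $S$ in more than $64N^{4/i}$ states $(H,S,r)$ of this copy.
>      - Delete the labels of overloaded nodes from these states, and let $S_0$ be the set of overloaded nodes.
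> 4. Return the tree, with the original costs.

*Figure 3: Algorithm TREE*

**Theorem 3** *Fix $\varepsilon>0$ and let $i=\lceil4/\varepsilon\rceil$. Given a network of minor density at most $\nabla$, Algorithm TREE computes, in deterministic polynomial time, a Layers Tree of size $O(N^{1+\varepsilon}\log W)$, height $O(\log N)$ and distortion*
$$O\big(\nabla^2\log^5N(\log\log N)^2\big).$$
*Every node of $G$ occurs in $O(N^\varepsilon\log W)$ labels. The hidden constants depend only on $\varepsilon$.*

*Proof:* By Lemma 5, fewer than $|S_0|N^{-1/i}$ nodes are overloaded. Hence the inner loop runs at most $i$ times for each $\Gamma$. In exactly one of these runs, a given node belongs to $S_0$ and is not overloaded. The bounds on the labels, the size and the height now follow from Lemma 5. Each state takes polynomial time by Lemma 4.

Let $\mathcal T$ be a multicast tree. If $C(\mathcal T)=0$, the root and the state of step 2 form the required subtree. Otherwise, choose $\Gamma$ with $C(\mathcal T)\le\Gamma<2C(\mathcal T)$. Since $\mathcal T$ has fewer than $N$ links, its cost under $c'$ is at most $2N$.

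Apply Lemma 6 to each run for this $\Gamma$, and take the union of the subtrees. Each $v\in\mathcal T$ obtains its label from the run in which its labels were kept. Under $c'$, the union costs at most $i\cdot2bB(J+1)h\cdot2N$. Since $c_l\le c'_l\Gamma/N$, its original cost is at most
$$8ibB(J+1)h\,C(\mathcal T).$$
For fixed $i$, we have $J,h=O(\log N)$ and $b=O(\nabla^2\log^3N(\log\log N)^2)$. This gives the stated distortion. ■

**Note 1** The value of $\nabla$ need not be known. Try $\nabla=1,2,4,\dots$, and abandon a value when Procedure WEIGH exceeds the bound of Lemma 2. That bound is the only place where the minor density is used. ■

**Note 2** An undirected link can be replaced by two opposite links. The cost of a node other than $s$ can be added to each link that enters it. Neither change affects the minor density or the cost of a multicast tree. ■

## 5 Approximation Schemes: online or submodular, with no delay violation

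**Theorem 4** *For networks of minor density at most $\nabla$, there is a ratio*
$$\alpha'=O\big(\nabla^2\log^5N(\log\log N)^2\cdot\log^2(N\log W)\cdot\log K\big)$$
*for which the following hold.*

1. *Problem ORST has a randomized polynomial-time algorithm that satisfies every request on arrival, with no delay violation. For every sequence of requests fixed in advance, its expected cost is at most $\alpha'\cdot OPT$.*
2. *Problem SRST has an $\alpha'$-approximation with no delay violation, which runs in time polynomial in the input length and $K$.*

*Proof:* Build $\hat L$ by Theorem 3 with $\varepsilon=1$, and let $\alpha$ be its distortion. Put the cost $C(F_x)$ on the link from the parent of $x$ to $x$. The logarithm of the size of $\hat L$ is $O(\log(N\log W))$.

Say that a state *meets* a demand $(v,D)$ if it holds a label $(v,\tau)$ with $\tau\le D$. We have two facts.

- By Definition 3, some rooted subtree of cost at most $\alpha\cdot OPT$ meets every demand that an optimal multicast tree meets.
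- By Definition 2, if a state of a rooted subtree $\hat{\mathcal T}$ meets a demand, then so does $g(\hat{\mathcal T})$.

For part 1, turn each request into the group of states that meet at least one of its demands. By the first fact, the groups are nonempty and the resulting instance has optimum at most $\alpha\cdot OPT$. Run the online algorithm of Theorem 1, and maintain $H=g(\hat{\mathcal T})$ for its current subtree $\hat{\mathcal T}$. The set $H$ only grows, and it costs at most $C(\hat{\mathcal T})$. By the second fact, it satisfies every request.

For part 2, let $Y_x$ be the set of demands in $Y$ that the state $x$ meets. For a set $Q$ of states, put $\hat f(Q)=f(\bigcup_{x\in Q}Y_x)$. This function is monotone and submodular, because $f$ is. By the first fact, a rooted subtree of cost at most $\alpha\cdot OPT$ attains the value $K$. Compute $\hat{\mathcal T}$ by Theorem 1, and return the minimum delay tree of $g(\hat{\mathcal T})$. It is feasible by the second fact. ■

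## 6 Lower Bound: general networks have no small Layers Tree

The network below uses a pattern of geometrically decreasing costs that also appears in [14].

**Theorem 5** *For every integer $k\ge2$, there are arbitrarily large networks of maximum degree three, with all delays zero, in which every Layers Tree of distortion $\alpha<N^{1/(3k)}/k^2$ has at least $N^{(k-1)/6}$ states.*

*Proof:* Let $p>\max\{k,8\}$ be a prime. For a polynomial $\psi$ of degree less than $k$ over $\mathbb F_p$, let $A_\psi\subseteq\mathbb F_p^2$ be its graph. There are $p^k$ such sets. Each has $p$ elements, and any two share fewer than $k$.

The network has a node for each word $u$ of length at most $k$ over the alphabet $\mathbb F_p^2$. The empty word is the source. For $|u|<k$ and each $\psi$, add a node $(u,\psi)$, and a *paid* link from $u$ to $(u,\psi)$ of cost $p^{-|u|}$. The *level* of this link is $|u|+1$. Add zero-cost links from $(u,\psi)$ to the words $uz$, $z\in A_\psi$. Multiplying all costs by $p^{k-1}$ would make them integers; we omit this factor.

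There are at most $4p^{3k-1}$ links. Replace each node by a directed zero-cost path with one node per incident link, attaching the incoming links before the outgoing ones. The source is the first node of its path, and a word of length $k$ is represented by the last node of its path. Reachability is unchanged, the maximum degree is three, and $N\le p^{3k}$. In particular, $\alpha<p/k^2$.

Fix a sequence $(\psi_1,\dots,\psi_k)$, and let $X=A_{\psi_1}\times\dots\times A_{\psi_k}$. Some multicast tree of cost $k$ reaches all $p^k$ words of $X$, using $p^{j-1}$ paid links on level $j$. Let $\hat{\mathcal T}$ be its image, and put $H=g(\hat{\mathcal T})$. Then $C(H)\le\alpha k$.

Call a paid link on level $j$ *wrong* if its polynomial differs from $\psi_j$. A wrong link leads to at most $kp^{k-j}$ words of $X$. As a fraction of $X$, this is $k/p$ times the cost of the link. Since $\alpha k^2/p<1$, some $t\in X$ cannot be reached through any wrong link of $H$.

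Let $x\in\hat{\mathcal T}$ hold a label of $t$, and assign the sequence to $x$. The set $H_x\subseteq H$ contains a path to $t$. Hence, for every $j$, it contains a paid link on level $j$ with polynomial $\psi_j$.

Also $C(H_x)\le\alpha k<p$, so $H_x$ has fewer than $p^j$ paid links on level $j$. Thus at most $p^{k(k+1)/2}$ sequences are assigned to any one state. There are $p^{k^2}$ sequences, so the number of states is at least $p^{k(k-1)/2}\ge N^{(k-1)/6}$. ■

**Corollary 1** *Let $\mathcal G$ be a class of graphs that is closed under topological minors. The networks whose underlying graphs belong to $\mathcal G$ have Layers Trees of size polynomial in $N$ and $\log W$, and of distortion $N^{o(1)}$, if and only if $\mathcal G$ excludes some minor.*

*Proof:* If a minor is excluded, then $\nabla$ is bounded, and Theorem 3 applies. Otherwise, $\mathcal G$ contains every graph of maximum degree three, since a minor of maximum degree three is also a topological minor [10]. Apply Theorem 5 with $k$ large, noting that $\log W=O(\log N)$ in its networks. ■

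## 7 Discussion

Orda and Sprintson [23] aimed to obtain delay-constrained routing schemes from unconstrained ones. For networks that exclude a minor, Theorem 3 does this with polylogarithmic loss and no delay violation. The unconstrained instance is a tree, and one tree serves all multicast groups and all delay bounds for a given source. Among classes closed under topological minors, Corollary 1 identifies exactly where such trees exist.

Our results concern one source and one additive constraint. The preprocessing time is a polynomial of high degree, and we do not expect the exponent of $\log N$ in the distortion to be optimal. Two of its five logarithms come from the height reduction and the recursion. The other three come from the number of segments in a separator, which seems the most promising place for an improvement. We also leave open whether the online scheme can be made deterministic when each request is a single demand.

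## Appendix A: Proof of Theorem 2

Paths in this appendix are undirected. We first bound the size of a system of paths that has few intersections.

**Lemma 7** *Let $y_1,\dots,y_a$ and $t_1,\dots,t_m$ be nodes of $G$, not necessarily distinct. Let $\mathcal B$ be a simple bipartite graph with sides $\{1,\dots,a\}$ and $\{1,\dots,m\}$. For each edge $(u,v)$ of $\mathcal B$, let $Z_{uv}$ be a path from $y_u$ to $t_v$. Suppose that $\mathcal B$ has no cycle of length four, and that $Z_{uv}$ and $Z_{u'v'}$ are node-disjoint whenever $u\ne u'$ and $v\ne v'$. Then $\mathcal B$ has at most $m+\nabla a$ edges.*

*Proof:* We define node sets $V_1,\dots,V_a$ in order. Put $U_u=V_1\cup\dots\cup V_{u-1}$. For each edge $(u,v)$, take the longest prefix of $Z_{uv}$ that avoids $U_u$, and let $V_u$ be the union of these prefixes. The sets $V_u$ are disjoint. Each is either empty, or connected and contains $y_u$.

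If $Z_{uv}$ avoids $U_u$ entirely, then $t_v\in V_u$. For each $v$ this happens for at most one $u$, so there are at most $m$ such edges.

For any other edge $(u,v)$, let $z$ be the first node of $Z_{uv}$ in $U_u$, and let $u'<u$ be the index with $z\in V_{u'}$. Charge the edge to the pair $(u',u)$. The node $z$ lies on some path $Z_{u'v'}$, and the disjointness assumption forces $v'=v$. Thus $v$ is a common neighbor of $u'$ and $u$. Since there is no cycle of length four, each pair is charged at most once.

If $V_u$ is empty, then $z=y_u$ for every edge at $u$. All these edges are charged to the same pair, so there is at most one of them.

If $V_u$ is nonempty, then the node before $z$ on $Z_{uv}$ belongs to $V_u$. Hence $V_{u'}$ and $V_u$ are adjacent in the minor obtained by contracting the nonempty sets. If there are $a'$ such sets, this minor has at most $\nabla a'$ edges.

In total, $\mathcal B$ has at most $m+(a-a')+\nabla a'\le m+\nabla a$ edges. ■

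*Proof of Theorem 2:* Replace each $Z_{j,t}$ by a path from $y_j$ to $t$ inside it. This can only lower the intersection probability, which we then denote by $q'$. Put
$$p=\frac kn,\qquad a=64\nabla B^2,\qquad m=\nabla a,\qquad\gamma=\frac4{ap}.$$
Since $p\ge1/B$, we have $\gamma\le1/(16\nabla B)$, and therefore $4m\gamma^2\le1$.

Draw indices $j_1,\dots,j_a$ uniformly from $\{1,\dots,R\}$, and nodes $t_1,\dots,t_m$ uniformly from $S$. For each pair $(u,v)$, toss a coin that succeeds with probability $\gamma$. All these choices are independent. Let $(u,v)$ be an edge if $t_v\in A_{j_u}$ and its coin succeeds. The path of this edge is $Z_{j_u,t_v}$. We estimate three quantities.

*Edges.* Each pair is an edge with probability $p\gamma$. The expected number of edges is $amp\gamma=4m$.

*Cycles of length four.* Such a cycle needs four successful coins. It also needs two of the sampled nodes to lie in one specified set $A_{j_u}$. Its probability is thus at most $p^2\gamma^4$, and the expected number of these cycles is at most
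$$\tfrac14a^2m^2p^2\gamma^4=4m^2\gamma^2\le m.$$

*Conflicts.* A conflict is a pair of edges with no common end whose paths intersect. Given that $(u,v)$ is an edge, $(j_u,t_v)$ is uniform among the $Rk$ pairs. Edges with no common end depend on disjoint sets of random choices. Hence the expected number of conflicts is at most
$$\tfrac12(amp\gamma)^2q'=8m^2q'.$$

Delete one edge from each cycle of length four and from each conflict. By Lemma 7, at most $m+\nabla a=2m$ edges remain. Taking expectations gives
$$4m\le2m+m+8m^2q'.$$
Therefore $q'\ge1/(8m)=1/(512\nabla^2B^2)$. ■
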